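\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\X}{\boldsymbol{\mathcal{X}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Hrad}{\mathcal{H}_{\rm rad}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{Example}{Example}
\allowdisplaybreaks

\title{The Price of Smoothness in Nonnegative Tensor Decomposition\\ with Unaligned Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a nonnegative canonical polyadic (CP) decomposition needs more components when its functional factors must lie in a reproducing kernel Hilbert space (RKHS) that already contains the data. We answer the question for every Sobolev RKHS $H^s$ on an interval and for the radial kernel. If $s<5/2$, which includes the Bernoulli kernel, no extra component is ever needed. If $s\ge5/2$, the nonnegative rank of a tensor with $n$ subjects and $p$ features can rise from $O(\log np)$ to the maximum value $np$, and no RKHS can cause more than exponential growth. The radial kernel preserves the rank but can force very large norms. We give an unaligned data set that $O(\log np)$ components fit with polynomial norm under the Bernoulli kernel, and only with norm exponential in $np$ under the radial kernel. The main analytic result is that $H^s$ has the Riesz interpolation property exactly when $s<5/2$.
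\end{abstract}

\section{Introduction}\label{sec:intro}

Tensor decomposition summarizes multiway data by a few rank-one components. For counts, intensities and proportions, the components are usually required to be nonnegative, so that each can be read as a part of the whole. In longitudinal studies one mode is time, and its factors are also required to be smooth. Smoothness is especially important when subjects are seen on different days, because it is what links one subject's visits to another's.

Tang, Kolda and Zhang \cite{TKZ} proposed a framework for such \emph{unaligned observations}. Feature $j\in[p]$ of subject $i\in[n]$ is recorded at the times in a set $T_i\subseteq[0,1]$, and the records are fitted by the model
\begin{equation}\label{eq:model}
\X_{ij}(t)=\sum_{r=1}^R(a_r)_i\,(b_r)_j\,\xi_r(t),\qquad \max_r\|a_r\|\,\|b_r\|\,\|\xi_r\|_{\HH}\le\lambda ,
\end{equation}
where $\HH$ is an RKHS. We call the maximum in \eqref{eq:model} the \emph{budget} of the model. They use the Bernoulli kernel for signed factors, and the radial kernel for the nonnegative factors required by the Poisson and Beta divergence losses.

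This model places smoothness on the factors $\xi_r$, whereas what one expects in an application is that the trajectories $\X_{ij}$ are smooth. For signed factors the two assumptions are equivalent. In a shortest decomposition the matrices $a_r\circ b_r$ are linearly independent, so each $\xi_r$ is a linear combination of trajectories. A shortest nonnegative decomposition need not have this independence, and the argument fails. Two examples show what is involved.

\begin{Example}[Additive effects]\label{ex:add}
Suppose the smooth trajectories have the form $\X_{ij}(t)=\alpha_i(t)+\beta_j(t)$, with nonnegative subject and feature effects. This is a decomposition with $n+p$ components. The data are unchanged if one function is subtracted from every $\alpha_i$ and added to every $\beta_j$. Normalizing by $\alpha_1=0$ makes the effects smooth but may make them negative. Normalizing by $\min_i\alpha_i=0$ keeps them nonnegative but may create corners.
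\end{Example}

\begin{Example}[Staggered visits]\label{ex:stag}
Let $N=np$. Subject $i$ makes $p$ equally spaced visits, and no two subjects share a visit time:
\[
T_i=\{t_{i1},\dots,t_{ip}\},\qquad t_{ij}=\frac{i-1/2}{N}+\frac{j-1}{p},\qquad \X_{ij}(t)=e^{-t^2}(t-t_{ij})^2 .
\]
These trajectories have bounded norm under both kernels, and six signed components represent them. Once the components must be nonnegative, the two kernels behave very differently.
\end{Example}

This paper studies the following question. \emph{If every trajectory lies in $\HH$, does requiring $\xi_r\in\HH$ increase the number of nonnegative components?} The answer depends on the kernel, as Table~\ref{tab} shows. For Sobolev spaces there is a sharp threshold at order $5/2$. Below it the loadings $a_r,b_r$ of any nonnegative decomposition can be kept, and from $5/2$ on the rank can grow exponentially. Under the radial kernel the rank is preserved, but in Example~\ref{ex:stag} a short decomposition needs an exponentially large budget.

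\begin{table}[ht]
\centering
\begin{tabular}{llll}\toprule
\textbf{RKHS}&\textbf{Example kernels}&\textbf{Rank with $\xi_r\in\HH$}&\textbf{Result}\\\midrule
$H^s$, $1/2<s<5/2$&Bernoulli, Mat\'ern $3/2$&$R$, with a norm bound&Theorem~\ref{thm:low}\\
$H^s$, $s\ge5/2$&Mat\'ern $5/2$&$2^{\Theta(R)}$ in the worst case&Theorem~\ref{thm:high}\\
$\Hrad$&radial&$R$, without a norm bound&Theorems~\ref{thm:rad}, \ref{thm:stag}\\\bottomrule
\end{tabular}
\caption{Number of smooth nonnegative components needed for a tensor of nonnegative rank $R$ whose trajectories lie in $\HH$. The norm bound is \eqref{eq:bound}.}\label{tab}
\end{table}

\subsection{Literature Review}

CP models with RKHS factors were developed in \cite{Han,Larsen,TKZ}, and faster solvers appear in \cite{Brust}. Nonnegative matrix factorizations with polynomial, spline and rational factors are studied in \cite{Debals,HG,HDGG}. These works concern computation, estimation and uniqueness within a smooth model. To our knowledge, the effect of an RKHS constraint on nonnegative rank has not been considered.

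Nonnegative rank is tied to extended formulations of polytopes by Yannakakis \cite{Yann}, whose counting of supports underlies our lower bounds. Hrube\v{s} \cite{Hrubes} showed that the matrix $((i-j)^2)$ has logarithmic nonnegative rank, by a folding argument related to the reflections in \cite{BTN,KP}. Lemma~\ref{lem:fold} adapts that argument to three modes and spline factors. Recent work treats the identifiability of nonnegative tabular tensors \cite{WY} and the nonnegative rank of positive operators \cite{DK}.

The closest analytic work is that of Nagel and Rudin \cite{NR}. They ask when the Riesz decomposition problem, which is equivalent to the interpolation problem of Section~\ref{sec:general}, has solutions as smooth as its data. The idea that such solutions can lose smoothness goes back to their paper, and we use the classical quotient formula recorded there for real-analytic functions. In the Sobolev scale, $H^s$ is closed under pointwise maxima for $s<3/2$ \cite{BM}, which settles that range. Sobolev spaces of integer order at least two are not lattices (see \cite{AGS}). We know of no earlier determination of the Sobolev threshold for interpolation.

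Our proof for $s\le2$ uses the classical obstacle problem \cite{KS}. For $2<s<5/2$ we use a stopping-time decomposition of the kind introduced in \cite{FP} and used for smooth selection in \cite{FIL}. It is controlled by Lemma~\ref{lem:hardy}, a fractional relative of the inequality of Lions and Villani \cite{LV} for nonnegative functions.

\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $\HH$ is an RKHS on $[0,1]$ with a continuous kernel. A tensor $\X$ is \emph{over $\HH$} if all $\X_{ij}\in\HH$, and then $\|\X\|_\HH=\max_{ij}\|\X_{ij}\|_\HH$. A \emph{nonnegative decomposition} is an identity $\X=\sum_{r=1}^Ra_r\circ b_r\circ\xi_r$ on $[0,1]$ with $a_r,b_r,\xi_r\ge0$. We write $A=[a_1,\dots,a_R]$ and $B=[b_1,\dots,b_R]$. The least $R$ is $\rank_+(\X)$ when the $\xi_r$ are arbitrary functions, and $\rank_+^\HH(\X)$ when they must lie in $\HH$. The \emph{support} of component $r$ is $S_r=\{(i,j):(a_r)_i(b_r)_j>0\}$.

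A \emph{design} is a list of finite sets $T_1,\dots,T_n\subseteq[0,1]$, with union $T$. Its \emph{mesh} is $\max_i\sup_t\operatorname{dist}(t,T_i)$. An \emph{admissible model} has $a_r,b_r\ge0$, $\xi_r\in\HH$, and $\xi_r\ge0$ on $T$. Let $\Lambda_R$ be the infimum of the budgets of admissible models with at most $R$ components that reproduce every observation, with $\inf\emptyset=\infty$. Our lower bounds thus need nonnegativity only at observed times, while our constructions are nonnegative everywhere.

Next, we recall the Sobolev spaces $H^s(I)$, and write $H^s=H^s([0,1])$. If $s=k+\tau$ with $k$ an integer and $0<\tau<1$, put
\[
[f]_I^2=\iint_{I\times I}\frac{|f^{(k)}(x)-f^{(k)}(y)|^2}{|x-y|^{1+2\tau}}\,dx\,dy .
\]
On $[0,1]$ and on $\RR$, the norm is equivalent to $\|f\|_{L^2(I)}+[f]_I$. For integer $s$, replace $[f]_I$ by $\|f^{(s)}\|_{L^2(I)}$. There is a bounded extension operator $H^s\to H^s(\RR)$, and $H^s\subset C^k$ when $s>k+1/2$. For $s\le3$, multiplication by a function with bounded derivatives of orders $0,\dots,3$ is bounded. We also use two standard estimates \cite{Triebel,LM}:
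\begin{align}
\|f\|_{H^s}^2&\asymp\|f\|_{L^2}^2+\int_0^{1/2}\!\!\int_\delta^{1-\delta}\frac{|\Delta_\delta^2f(t)|^2}{\delta^{1+2s}}\,dt\,d\delta&&(0<s<2),\label{eq:diff}\\
\int_0^1f(t)^2\,t^{-2\tau}\,dt&\lesssim\|f\|_{H^\tau}^2&&(0<\tau<1/2),\label{eq:hardy}
\end{align}
where $\Delta_\delta^2f(t)=f(t+\delta)-2f(t)+f(t-\delta)$. Implied constants depend only on $s$.

Finally, we identify the kernels. Up to equivalence of norms, the Bernoulli kernel of \cite{TKZ} has RKHS $H^2$ \cite{Gu}, and the Mat\'ern kernel with parameter $\nu$ has RKHS $H^{\nu+1/2}$ \cite{Wendland}. The RKHS $\Hrad$ of the radial kernel $e^{-(x-y)^2}$ consists of the functions
\begin{equation}\label{eq:rad}
f(t)=e^{-t^2}\sum_{k\ge0}c_kt^k\qquad\text{with}\qquad\|f\|_{\Hrad}^2=\sum_{k\ge0}\frac{k!}{2^k}c_k^2<\infty ;
\end{equation}
see \cite[Chapter 4]{SC}. They extend to entire functions. Differentiating the reproducing identity gives
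\begin{equation}\label{eq:der}
|f^{(k)}(t)|\le\sqrt{(2k)!/k!}\;\|f\|_{\Hrad}\le2^k\sqrt{k!}\,\|f\|_{\Hrad}.
\end{equation}

\section{Nonnegative Tensor Decomposition with a General Kernel}\label{sec:general}

Before turning to particular kernels, we explain what the two ranks mean for finite data and bound the gap between them. All proofs are in the supplementary materials.

\begin{proposition}\label{prop:basic}
Let $\X$ be a nonnegative tensor over $\HH$.
\begin{enumerate}
\item[(a)] $\rank_+(\X)$ is the largest nonnegative rank of a tabular tensor obtained by sampling $\X$ on a finite set of times.
\item[(b)] If $R\ge\rank_+^\HH(\X)$, then $\Lambda_R$ is bounded over all designs. Otherwise $\Lambda_R\to\infty$ along every sequence of designs whose mesh tends to zero.
\item[(c)] $\rank_+(\X)\le\rank_+^\HH(\X)\le\min\{np,\,4^{\rank_+(\X)}\}$.
\end{enumerate}
\end{proposition}

Thus $\rank_+$ is what a tabular method needs on arbitrarily fine grids, and $\rank_+^\HH$ is what \eqref{eq:model} needs with a fixed budget.

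We say that $\HH$ has the \emph{Riesz interpolation property} if, whenever $f_1,f_2,g_1,g_2\in\HH$ satisfy $f_i\le g_j$ for all $i,j$, there is $z\in\HH$ with
\begin{equation}\label{eq:between}
f_i\le z\le g_j\qquad(i,j=1,2).
\end{equation}
The property is \emph{bounded} if $z$ can be chosen with norm at most a constant times the sum of the four norms. Example~\ref{ex:add} with $n=p=2$ is exactly this problem, and it governs every decomposition.

\begin{proposition}\label{prop:riesz}
The space $\HH$ has the Riesz interpolation property if and only if, in every nonnegative decomposition of every tensor $\X$ over $\HH$, the functions $\xi_r$ can be replaced by nonnegative members of $\HH$ without changing $A$, $B$ or $\X$. If the property is bounded, the new functions can be chosen with
\begin{equation}\label{eq:bound}
\max_r\|\xi_r\|_\HH\le C(A,B,\HH)\,\|\X\|_\HH .
\end{equation}
\end{proposition}

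\section{Nonnegative Tensor Decomposition with Sobolev Kernels}

\subsection{Smoothness below Order $5/2$}

\begin{theorem}\label{thm:low}
For $1/2<s<5/2$, the space $H^s$ has the bounded Riesz interpolation property. Consequently $\rank_+^{H^s}(\X)=\rank_+(\X)$ for every nonnegative tensor $\X$ over $H^s$. The loadings of any nonnegative decomposition can be kept, and \eqref{eq:bound} holds.
\end{theorem}

\begin{remark}
Under the Bernoulli kernel, $\rank_+(\X)$ components and a single budget therefore reproduce $\X$ on every design, however unaligned. No strict positivity of $\X$ and no genericity of $A,B$ is assumed.
\end{remark}

\subsection{Smoothness of Order $5/2$ and Above}

\begin{theorem}\label{thm:high}
Let $s\ge5/2$, and let $n,p\ge2$ be powers of two. There is a nonnegative tensor $\X$ over $H^s$, of signed CP rank at most six, such that
\[
\rank_+(\X)\le4\log_2(np)+1\qquad\text{and}\qquad\rank_+^{H^s}(\X)=np .
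\]
One tensor with $C^\infty$ trajectories works for all $s>5/2$. In particular, $H^s$ lacks the Riesz interpolation property for every $s\ge5/2$.
\end{theorem}

\begin{remark}
With $np$ components there is no compression, since each trajectory can have its own component. Together with Proposition~\ref{prop:basic}(c), the theorem shows that the worst case among tensors with $\rank_+\le R$ is $2^{\Theta(R)}$.
\end{remark}

\paragraph{Origin of the Threshold.}
A smooth nonnegative trajectory typically touches zero like a parabola. A component shared by two trajectories must vanish to second order at both touching points. If these are $\varepsilon$ apart, the component must depart from a parabola by about $\varepsilon^2$ over a length $\varepsilon$ in order to contribute there. This costs $\varepsilon^{5/2-s}$ in the $H^s$ norm. The main work in Theorem~\ref{thm:low} is to show that for $s<5/2$ such costs are summable over all locations and scales.

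\section{Nonnegative Tensor Decomposition with the Radial Kernel}

\subsection{Rank}

The radial RKHS lies in every $H^s$, so one might expect the behavior of Theorem~\ref{thm:high}. However, its nonzero members have finitely many zeros, and this removes the gap.

\begin{theorem}\label{thm:rad}
The space $\Hrad$ has the Riesz interpolation property. Consequently $\rank_+^{\Hrad}(\X)=\rank_+(\X)$ for every nonnegative tensor $\X$ over $\Hrad$.
\end{theorem}

\subsection{Budget with Unaligned Observations}

The cost of the radial kernel appears in the budget instead.

\begin{theorem}\label{thm:stag}
Take the tensor and design of Example~\ref{ex:stag}, with $n,p\ge2$ powers of two, $N=np$ and $R_0=4\log_2N+1$. There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Under the Bernoulli kernel, $\Lambda_{R_0}\le CN^{5/2}$.
\item[(b)] Under the radial kernel, for every $R\ge1$ and $k=\lceil N/R\rceil$,
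\[
\Lambda_R\ge\frac{\sqrt{k!}}{44\,R\,2^k}.
\]
In particular, $\Lambda_{R_0}\ge e^{cN}$ for all large $N$.
\item[(c)] Under the radial kernel, let $\lambda\ge1$ and $p^{-2}\le\delta\le1/144$. An admissible model with budget at most $\lambda$ that reproduces every observation to within $\delta$ has at least $c\,\delta^{-1/2}/\log^2(\lambda/\delta)$ components.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (c) shows that the effect does not depend on exact zeros or exact fitting. For $n=p$, accuracy $p^{-2}$ and a polynomial budget, the radial kernel needs $\Omega(p/\log^2p)$ components, while the Bernoulli kernel needs $O(\log p)$.
\end{remark}

\begin{remark}\label{rem:eps}
Replace every $t_{ij}$ by $\varepsilon t_{ij}$, where $0<\varepsilon\le1$. Then $\|\X\|_{\Hrad}\le2$, and there is a nonnegative decomposition with at most $R_0$ components and loadings independent of $\varepsilon$. The proof of (b) gives the same lower bound multiplied by $\varepsilon^{2-k}$. For $N=64$ and $R=R_0=25$ we have $k=3$, so \eqref{eq:bound} fails for the radial kernel.
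\end{remark}

\section{Discussions}

This paper determined when smooth factors can be required of a nonnegative functional tensor at no cost in rank. The order $5/2$ separates the harmless Sobolev kernels from those that can destroy all compression. The radial kernel keeps the rank but can make it unreachable at a moderate budget. As far as representation is concerned, this favors the Bernoulli kernel for nonnegative models too.

We imposed nonnegativity on the values of $\xi_r$. In \cite{TKZ} it is enforced through nonnegative coefficients in $\xi_r(t)=\sum_x\theta_{r,x}e^{-(t-x)^2}$, which is more restrictive. For such a nonzero function, $(\log\xi_r)''=-2+4v$, where $v\le1/4$ is the variance of a probability measure on $[0,1]$. The same holds for every nonzero fitted trajectory, which is therefore log-concave. Our lower bounds cover that smaller class, but our existence results do not.

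Our negative results concern the worst case, since no gap in rank arises when the matrices $a_r\circ b_r$ of a shortest nonnegative decomposition are linearly independent. We have not optimized the constant in \eqref{eq:bound} or studied how to compute the loadings. Theorems~\ref{thm:low} and \ref{thm:rad} hold with any number of tabular modes, by the same proofs. The case of several functional modes remains open.

\clearpage
\appendix
\begin{center}\textbf{\Large Supplementary materials}\end{center}

We fix an even $C^\infty$ function $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1/2,1/2]$, and vanishes outside $[-1,1]$.

\section{Proofs of Propositions \ref{prop:basic} and \ref{prop:riesz}}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
In (a) and (b), normalize $\|a_r\|=\|b_r\|=1$, so that $(A,B)$ ranges over a compact set.

(a) Sampling cannot increase the rank. Conversely, fix $R$. For each $t$, consider the set of $(A,B)$ for which the slice $\X(t)$ is a nonnegative combination of the $a_r\circ b_r$. It is closed, because the coefficients are at most $\|\X(t)\|_{\rm F}$. If every finite collection of these sets has a common point, then all of them do.

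(b) The first claim follows by restricting a decomposition to the design. For the second, suppose $\Lambda_R$ stays bounded along a subsequence. Bounded sets in $\HH$ are weakly precompact, and they are equicontinuous because the kernel is continuous. Along a further subsequence, the loadings converge and each $\xi_r$ converges uniformly to a member of $\HH$. Since the mesh tends to zero, the limit is a nonnegative decomposition of $\X$. Hence $R\ge\rank_+^\HH(\X)$.

(c) The first inequality is immediate, and $\X=\sum_{ij}e_i\circ e_j\circ\X_{ij}$ gives the bound $np$. Take a nonnegative decomposition of length $R$, and let $U\subseteq\RR^R$ be the row space of $A$. An extreme ray of $U\cap\RR_+^R$ is determined by its zero coordinates, so this cone has at most $2^R$ generators $u_\alpha$. Write row $i$ of $A$ as $\sum_\alpha x_{i\alpha}u_\alpha$ with $x_{i\alpha}\ge0$. Likewise write row $j$ of $B$ as $\sum_\beta y_{j\beta}v_\beta$. The function $Y_{\alpha\beta}=\sum_r(u_\alpha)_r(v_\beta)_r\xi_r$ is nonnegative. It lies in $\HH$, because $u_\alpha$ and $v_\beta$ lie in the row spaces and so $Y_{\alpha\beta}$ is a linear combination of the $\X_{ij}$. Finally, $\X_{ij}=\sum_{\alpha,\beta}x_{i\alpha}y_{j\beta}Y_{\alpha\beta}$.
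\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:riesz}]
Assume the interpolation property. It extends to any two nonempty finite families. Indeed, with two upper functions we may repeatedly replace two lower functions by an interpolant, and then we reduce the number of upper functions in the same way. Boundedness is preserved.

We now use Fourier--Motzkin elimination. Let $M$ be a real matrix with $k$ columns and $y$ a vector of functions in $\HH$. Suppose $\{z\in\RR^k:Mz\le y(t)\}$ is nonempty and bounded for each $t$. We claim that $Mz\le y$ has a solution in $\HH^k$, of norm at most $C(M,\HH)\|y\|$ in the bounded case. This is trivial for $k=0$. For $k\ge1$, write $z=(z',z_k)$. The inequalities involving $z_k$ have the form $f_\alpha\le z_k$ or $z_k\le g_\beta$, where $f_\alpha,g_\beta$ are fixed linear forms in $(z',y(t))$. Both kinds occur, by boundedness of the solution set. The remaining inequalities, together with all $f_\alpha\le g_\beta$, describe the projection of that set onto $z'$. Induction gives a solution $z'\in\HH^{k-1}$, and interpolation then gives $z_k$.

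Discard components with $a_r\circ b_r=0$. The system $\xi_r\ge0$, $\sum_r\xi_r\,a_r\circ b_r=\X(t)$ then has nonempty bounded solution sets, so the claim gives the required functions and \eqref{eq:bound}.

Conversely, let $f_i\le g_j$ and $z_0=\max(f_1,f_2)$. Then $\X_{ij}=g_j-f_i=(z_0-f_i)+(g_j-z_0)$ is a nonnegative decomposition of the form in Example~\ref{ex:add}. If also $\X_{ij}=\alpha_i+\beta_j$ with nonnegative $\alpha_i,\beta_j\in\HH$, then $f_i+\alpha_i=g_j-\beta_j$ for all $i,j$. This common function satisfies \eqref{eq:between}.
\end{proof}

\section{Proof of Theorem \ref{thm:low}}

Let $\OO$ be the list $f_1,f_2,g_1,g_2$, and put $\mathsf M=\sum_{u\in\OO}\|u\|_{H^s}$. By Proposition~\ref{prop:riesz}, it suffices to find $z$ satisfying \eqref{eq:between} with $\|z\|_{H^s}\lesssim\mathsf M$. Any $z$ satisfying \eqref{eq:between} has $\sup|z|\lesssim\mathsf M$.

\subsection{The Case $s\le2$}

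For $s\le1$, take $z=\max(f_1,f_2)$ and use $|z(x)-z(y)|\le\sum_i|f_i(x)-f_i(y)|$.

For $1<s\le2$, let $z$ minimize $\int_0^1(z')^2$ among the functions in $H^1$ that satisfy \eqref{eq:between}. This set is nonempty, closed, convex and bounded in $L^2$, so a minimizer exists. Perturbing $z$ downward shows that it is convex on every open interval where $z>\max_if_i$. Likewise it is concave where $z<\min_jg_j$.

For $J=[t-\delta,t+\delta]\subseteq[0,1]$, let $\ell_Ju$ be the affine function agreeing with $u$ at the ends of $J$. Put $D_J(u)=\sup_J|u-\ell_Ju|$. Suppose $z-\ell_Jz$ has a positive maximum on $J$, and let $t_0$ be its leftmost maximizer. Then $z$ is not convex near $t_0$, so $z(t_0)=f_i(t_0)$ for some $i$. Since $\ell_Jf_i\le\ell_Jz$ on $J$, the maximum is at most $D_J(f_i)$. A negative minimum is treated in the same way. Hence
\begin{equation}\label{eq:taut}
|\Delta_\delta^2z(t)|\le2D_J(z)\le2\max_{u\in\OO}D_J(u).
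\end{equation}

Let $s<2$. The slope of $\ell_Ju$ is the mean of $u'$ on $J$, so the Cauchy--Schwarz inequality gives $D_J(u)^2\le\iint_{J\times J}|u'(x)-u'(y)|^2\,dx\,dy$. For fixed $x,y,\delta$, the set of $t$ with $x,y\in J$ has measure at most $2\delta$, and is empty unless $\delta\ge|x-y|/2$. The double integral in \eqref{eq:diff} for $z$ is therefore at most a constant times
\[
\sum_{u\in\OO}\iint|u'(x)-u'(y)|^2\,|x-y|^{1-2s}\,dx\,dy\lesssim\mathsf M^2 .
\]

Let $s=2$. Then $D_J(u)\le\delta\int_J|u''|$. By \eqref{eq:taut}, the norm of $\delta^{-2}\Delta_\delta^2z$ in $L^2(\delta,1-\delta)$ is at most $4\sum_u\|u''\|_{L^2}$. Letting $\delta\to0$ gives the same bound for the distributional derivative $z''$.

\subsection{The Case $2<s<5/2$ on the Line}

Put $\tau=s-2$. For an interval $Q$, let $mQ$ be the closed concentric interval that is $m$ times as long. Dyadic intervals are half-open and have length at most $1$. We write $\osc_If=\sup_If-\inf_If$.

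\begin{lemma}\label{lem:glue}
Let $I_\nu$ be countably many closed intervals of length at most $3$, with no point in more than $M$ of them. Let $\varphi_\nu\in C^\infty(\RR)$ be supported in $I_\nu$, with $|\varphi_\nu^{(k)}|\le M|I_\nu|^{-k}$ for $0\le k\le3$. For $y_\nu\in H^s(I_\nu)$,
\[
\Big\|\sum_\nu\varphi_\nu y_\nu\Big\|_{H^s(\RR)}^2\le C(s,M)\sum_\nu\Big([y_\nu]_{I_\nu}^2+|I_\nu|^{1-2s}\sup_{I_\nu}y_\nu^2\Big).
\]
\end{lemma}

\begin{proof}
On an interval $I$ of length one, extension and multiplication give $[\varphi y]_\RR\le C([y]_I+\sup_I|y|)$. Dilation by $l$ multiplies $[\,\cdot\,]^2$ by $l^{1-2s}$. Together with the obvious $L^2$ bound, this proves the estimate for one term. At any pair of points at most $2M$ terms contribute, so the estimate for finite sums follows by the Cauchy--Schwarz inequality. Applying it to tails gives convergence in $H^s(\RR)$ when the right side is finite.
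\end{proof}

The next lemma is where nonnegativity and the threshold $5/2$ enter.

\begin{lemma}\label{lem:hardy}
Let $d\in H^s(\RR)$ be nonnegative. For a dyadic interval $Q$, put $\beta_d(Q)=\sup_{9Q}d$ if $\osc_{9Q}d>\frac18\sup_{9Q}d$, and $\beta_d(Q)=0$ otherwise. Then
\[
\sum_Q|Q|^{1-2s}\beta_d(Q)^2\lesssim\|d\|_{H^s(\RR)}^2 .
\]
\end{lemma}

\begin{proof}
For dyadic $J$, let $e(J)$ be the distance in $L^\infty(9J)$ from $d$ to the polynomials of degree at most two. Subtracting from $d''$ its mean on $9J$ and integrating twice gives
\[
e(J)^2\le|9J|^2\iint_{9J\times9J}|d''(x)-d''(y)|^2\,dx\,dy .
\]
Two points $x,y$ lie in $9J$ for at most ten intervals $J$ of each length, and only if $|J|\ge|x-y|/9$. Since $3-2s=-1-2\tau$, summing a geometric series gives
\begin{equation}\label{eq:e}
\sum_J|J|^{1-2s}e(J)^2\lesssim[d]_\RR^2 .
\end{equation}

Fix an integer $L\ge8$ and a dyadic $J$. Choose $P$ of degree at most two with $d\le P\le d+2e(J)$ on $9J$. Consider a dyadic $Q\subset J$ with $|Q|=2^{-L}|J|$ and $\beta:=\beta_d(Q)>32e(J)$. On $9Q$ we have $0\le P\le2\beta$ and $\osc P\ge\beta/16$. Thus some $t_0\in9Q$ has $|P'(t_0)|\ge\beta/(144|Q|)$. With $\rho=576|Q|$, this gives $|P'(t_0)|\rho\ge4\beta\ge2P(t_0)$. Both points $t_0\pm\rho$ lie in $9J$, where $P\ge0$. Therefore $0\le P(t_0)-|P'(t_0)|\rho+P''\rho^2/2$, and so
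\begin{equation}\label{eq:vertex}
P''\rho^2\ge|P'(t_0)|\rho\ge4\beta .
\end{equation}
Hence $P''>0$, and the vertex of $P$ lies within $\rho$ of $t_0$. Since $P$ depends only on $J$, the number of such intervals $Q$ is at most an absolute constant.

The ratio $\inf d/\sup d$ can only decrease when an interval is enlarged. Thus $\beta_d(J)=\sup_{9J}d\ge\beta$. Nonnegativity of $P$ gives $P''|9J|^2/8\le\sup_{9J}P\le2\beta_d(J)$. By \eqref{eq:vertex}, $\beta\le C4^{-L}\beta_d(J)$ with $C$ absolute. Including the intervals with $\beta_d(Q)\le32e(J)$, we obtain
\[
\sum_{Q\subset J,\ |Q|=2^{-L}|J|}\beta_d(Q)^2\le2^{L+10}e(J)^2+C_0\,2^{-4L}\beta_d(J)^2,
\]
where $C_0$ is independent of $L$.

Let $\Sigma_k$ and $E_k$ be the parts of the desired sum and of the sum in \eqref{eq:e} that come from intervals of length $2^{-k}$. Then
\[
\Sigma_{k+L}\le2^{2sL+10}E_k+C_0\,2^{-L(5-2s)}\,\Sigma_k .
\]
Since $s<5/2$, we can choose $L$ so that the last coefficient is at most $1/2$. Sobolev embedding gives $\Sigma_k\le C(k,s)\|d\|_{H^1(\RR)}^2$ for each $k$. Summing over finitely many $k$, absorbing the last term, and passing to the limit gives $\sum_k\Sigma_k\lesssim\sum_{k<L}\Sigma_k+\sum_kE_k$, as required.
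\end{proof}

\begin{lemma}\label{lem:line}
The space $H^s(\RR)$ has the bounded Riesz interpolation property.
\end{lemma}

\begin{proof}
Put $d_{ij}=g_j-f_i\ge0$ and $h=d_{11}+d_{22}=d_{12}+d_{21}$. Call a dyadic interval $Q$ \emph{good} if
\[
\inf_{9Q}h>0\qquad\text{and}\qquad\osc_{9Q}d_{ij}\le\tfrac14\inf_{9Q}h\quad\text{for all }i,j.
\]
If $Q$ is good and $9Q'\subseteq9Q$, then $Q'$ is good. By continuity, the family $\mathcal W$ of maximal good intervals partitions $U=\{h>0\}$.

Suppose $Q,Q'\in\mathcal W$, the intervals $3Q$ and $3Q'$ meet, and $|Q'|\le|Q|/4$. Let $Q''$ be the parent of $Q'$. Every point of $9Q''$ is within $\frac32|Q|+11|Q'|<\frac92|Q|$ of the center of $Q$. So $Q''$ is good, contradicting maximality. Hence intervals of $\mathcal W$ whose triples meet have lengths within a factor of two. The triples therefore have bounded overlap. Normalizing bump functions gives smooth $\varphi_Q\ge0$, supported in $3Q\subset U$, that sum to $1$ on $U$ and satisfy the hypotheses of Lemma~\ref{lem:glue} with $M$ absolute.

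We choose a function $z_Q$ satisfying \eqref{eq:between} on $3Q$. If $f_1-f_2$ has no zero there, take the larger $f_i$. Failing that, if $g_1-g_2$ has no zero there, take the smaller $g_j$. Otherwise $f_1-f_2=d_{21}-d_{11}$ and $g_1-g_2=d_{11}-d_{12}$ are at most $h/2$ in absolute value on $3Q$, and we take $z_Q=(f_1+f_2+g_1+g_2)/4$. This works because
\[
4(z_Q-f_i)=h\pm2(f_1-f_2)\ge0,\qquad4(g_j-z_Q)=h\pm2(g_1-g_2)\ge0 .
\]

Put $z=f_1+\sum_{Q\in\mathcal W}\varphi_Q(z_Q-f_1)$. It satisfies \eqref{eq:between} on $U$ as a convex combination of local solutions. Outside $U$ it coincides with all four functions. We have $0\le z_Q-f_1\le h$ on $3Q$, and $\sum_Q[z_Q-f_1]_{3Q}^2\lesssim\sum_{u\in\OO}[u]_\RR^2$ by bounded overlap. By Lemma~\ref{lem:glue}, it remains to bound
\[
\sum_{Q\in\mathcal W}|Q|^{1-2s}\sup_{3Q}h^2 .
\]
The intervals of length one contribute $O(\|h\|_{H^1(\RR)}^2)$. Any other $Q\in\mathcal W$ has a parent $J$ that is not good. Let $\mu=\sup_{9J}h>0$. If $\inf_{9J}h\ge\mu/2$, some $d_{ij}$ has oscillation greater than $\mu/8$ on $9J$. Otherwise $\osc_{9J}h>\mu/2$, and the same conclusion holds for $d_{11}$ or $d_{22}$. Since $0\le d_{ij}\le\mu$ on $9J$, we get $\sup_{3Q}h\le\mu\le8\beta_{d_{ij}}(J)$. Each $J$ has two children, so Lemma~\ref{lem:hardy} completes the proof.
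\end{proof}

\subsection{The Case $2<s<5/2$ on the Interval}

We cannot simply extend the four functions to $\RR$. For example, a gap $g_j-f_i=t$ has no nonnegative $C^1$ extension past $0$. We first choose the value and slope of $z$ at the endpoint, and then tighten the bounds near it.

\paragraph{Choice of the Slope.}
For $u\in\OO$, put $\bar u(t)=u(0)+u'(0)t$, and let $\eta(t)=t\sum_{u\in\OO}\int_0^t|u''|$. Then $\eta$ is nondecreasing and $|u-\bar u|\le\eta$. The Cauchy--Schwarz inequality and \eqref{eq:hardy} give
\begin{equation}\label{eq:eta}
\sum_{k\ge0}2^{k(2s-1)}\eta(2^{-k})^2\lesssim\sum_u\sum_{k\ge0}2^{2k\tau}\int_0^{2^{-k}}|u''|^2\lesssim\sum_u\int_0^1|u''(t)|^2t^{-2\tau}dt\lesssim\mathsf M^2 .
\end{equation}
Let $c=\max_if_i(0)$, so that $f_i(0)\le c\le g_j(0)$. On $(0,1]$, the function $F_i(t)=(\bar f_i(t)-c)/t$ is nondecreasing and $G_j(t)=(\bar g_j(t)-c)/t$ is nonincreasing. Also $F_i(t)\le G_j(t)+2\eta(t)/t$. Comparing at $\max(t,t')$ shows that
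\[
F_i(t)-2\eta(t)/t\le G_j(t')+2\eta(t')/t'\qquad\text{for all }t,t'\in(0,1].
\]
Let $\gamma$ be the supremum of the left side over $i$ and $t$. The affine function $\ell(t)=c+\gamma t$ satisfies $\bar f_i-2\eta\le\ell\le\bar g_j+2\eta$ on $[0,1]$. In particular, $\|\ell\|_{H^s}\lesssim\mathsf M$. For now, subtract $\ell$ from all four functions. This leaves $\eta$ unchanged and gives
\[
\bar f_i\le2\eta,\qquad f_i\le3\eta,\qquad\bar g_j\ge-2\eta,\qquad g_j\ge-3\eta .
\]

\paragraph{Tightening the Bounds.}
For $k\ge2$, let $I_k=[2^{-k-1},2^{-k+1}]$ and $\eta_k=\eta(2^{-k+2})$. Define $f_{i,k}$ on $I_k$ to be the constant $-3\eta_k$ if $f_i\le-3\eta_k$ throughout $I_k$, and to be $f_i$ otherwise. Likewise, $g_{j,k}$ is $3\eta_k$ if $g_j\ge3\eta_k$ throughout $I_k$, and $g_j$ otherwise. In every case
\[
f_i\le f_{i,k}\le g_{j,k}\le g_j\quad\text{on }I_k .
\]
These new functions are bounded in absolute value by $23\eta_k$. To see this, suppose $f_i>-3\eta_k$ at some point of $I_k$. The affine function $2\eta_k-\bar f_i$ is less than $6\eta_k$ at that point. It is nonnegative on $[0,2^{-k+2}]$, so its maximum on $I_k$ is at most four times its minimum there. Hence $f_i\ge-23\eta_k$ on $I_k$. The argument for $g_j$ is symmetric.

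\paragraph{Assembly.}
Let $\psi_k(t)=\chi(2^{k-1}t)-\chi(2^kt)$ for $t>0$, and $\psi_k(t)=0$ otherwise. These functions are nonnegative and supported in $I_k$, and $\sum_{k\ge2}\psi_k(t)=\chi(2t)$ for $t>0$. By Lemma~\ref{lem:glue} and \eqref{eq:eta}, the sums $\sum_k\psi_kf_{i,k}\le\sum_k\psi_kg_{j,k}$ have norm $O(\mathsf M)$ in $H^s(\RR)$. Take an interpolant from Lemma~\ref{lem:line} and add $\chi(2t)\ell(t)$. The result $z_0$ has norm $O(\mathsf M)$ and satisfies, for the original functions,
\[
\chi(2t)f_i(t)\le z_0(t)\le\chi(2t)g_j(t)
\]
on $(0,1]$, and hence on $[0,1]$ by continuity. By symmetry there is a corresponding $z_1$ for the weight $\chi(2-2t)$. On $[0,1]$, the remaining weight $1-\chi(2t)-\chi(2-2t)$ is nonnegative and supported in $[1/4,3/4]$. Multiplying the four functions by it and extending by zero, we obtain $z_2$ from Lemma~\ref{lem:line}. Then $z=z_0+z_1+z_2$ satisfies \eqref{eq:between}, with $\|z\|_{H^s}\lesssim\mathsf M$. \qed

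\section{Proof of Theorem \ref{thm:high}}

Write $N=np=2^\kappa$ and $R_0=4\kappa+1$. Put
\[
W_{ij}=u_i+v_j,\qquad u_i=i-\tfrac{n+1}2,\qquad v_j=n\big(j-\tfrac{p+1}2\big).
\]
The $W_{ij}$ are the $N$ points of $\mathbb Z+\frac12$ in $(-N/2,N/2)$.

\begin{lemma}\label{lem:fold}
There is a nonnegative decomposition
\[
(y-W_{ij})^2=\sum_r(a_r)_i(b_r)_j\,\zeta_r(y),\qquad y\in\RR,
\]
with at most $R_0$ components. The entries of $a_r,b_r$ are at most $1$, and each $\zeta_r$ is a $C^1$ quadratic spline with $|\zeta_r|+|\zeta_r'|+|\zeta_r''|=O(N^2)$ on $[-N/2,N/2]$.
\end{lemma}

\begin{proof}
For real $x$, put $x^{(0)}=x$ and $x^{(k)}=|x^{(k-1)}|-N/2^{k+1}$. By induction, $W_{ij}^{(k)}$ lies in the progression with $N/2^k$ terms, step $1$ and center $0$. Thus $W_{ij}^{(\kappa)}=0$. For an integer $m$, we have $m^{(\kappa)}\in\mathbb Z+\frac12$. Let $x_\pm=\max(\pm x,0)$. Iterating the identity $(x-w)^2=(|x|-|w|)^2+4x_+w_-+4x_-w_+$ gives
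\begin{equation}\label{eq:fold}
(m-W_{ij})^2-\tfrac14=\Big((m^{(\kappa)})^2-\tfrac14\Big)+4\sum_{k=0}^{\kappa-1}\Big(m^{(k)}_+(W^{(k)}_{ij})_-+m^{(k)}_-(W^{(k)}_{ij})_+\Big).
\end{equation}
Every term on the right is nonnegative.

Each matrix $(W^{(k)})_\pm$ has nonnegative rank at most two. To see this, let $p=2^q$. For $k\le q$, the number $v_j^{(k)}$ lies in the progression with $p/2^k$ terms, step $n$ and center $0$. For $k<q$ this gives $|v_j^{(k)}|\ge n/2>|u_i|$. By induction, $W_{ij}^{(k)}=v_j^{(k)}\pm u_i$ for $k\le q$, with a sign that does not depend on $i$. If $k<q$, each column of $W^{(k)}$ has constant sign. Each column of $(W^{(k)})_\pm$ is then a nonnegative affine function of $i$, hence a nonnegative combination of $i-1$ and $n-i$. If $k\ge q$, then $W^{(k)}$ has at most two distinct columns, because $W_{ij}^{(q)}=\pm u_i$.

So \eqref{eq:fold} equals $\sum_r(a_r)_i(b_r)_jc_{rm}$, with at most $R_0$ nonnegative terms and with $a_r,b_r$ independent of $m$. Discard terms with $a_r\circ b_r=0$, and scale the largest entries of $a_r$ and $b_r$ to $1$. Then $c_{rm}\le(|m|+N/2)^2$.

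Let $\mathsf B\ge0$ be the quadratic B-spline, equal to $\frac34-y^2$ for $|y|\le\frac12$, to $\frac12(\frac32-|y|)^2$ for $\frac12\le|y|\le\frac32$, and to zero elsewhere. The sums $\sum_mm^k\mathsf B(y-m)$ equal $1$, $y$ and $y^2+\frac14$ for $k=0,1,2$. Therefore
\[
\sum_m\big((m-W_{ij})^2-\tfrac14\big)\mathsf B(y-m)=(y-W_{ij})^2,
\]
and we take $\zeta_r(y)=\sum_mc_{rm}\mathsf B(y-m)$.
\end{proof}

\paragraph{Construction.}
Let $w_{ij}=W_{ij}/N$, $c_k=2^{-k}$ and $\rho_k=2^{-k-2}$. The intervals $[c_k-\rho_k,c_k+\rho_k]$, $k\ge1$, are disjoint and lie in $(0,1)$. Define
\begin{equation}\label{eq:X}
\X_{ij}(t)=\sum_{k\ge1}\alpha_k\,\chi_k(t-c_k)\,(t-c_k-\varepsilon_kw_{ij})^2 ,
\end{equation}
where $\alpha_k>0$, and $\chi_k\ge0$ is supported in $[-\rho_k,\rho_k]$ and equals $1$ on $[-\varepsilon_k/2,\varepsilon_k/2]$. Every slice $\X(t)$ is a nonnegative multiple of a matrix $((y-W_{ij})^2)$. Lemma~\ref{lem:fold} thus gives $\rank_+(\X)\le R_0$. The slices lie in the span of the six matrices with entries $1,u_i,v_j,u_i^2,u_iv_j,v_j^2$, so the signed rank is at most six.

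For $s>5/2$, take $\alpha_k=2^{-k^2}$, $\chi_k(t)=\chi(t/\rho_k)$ and $\varepsilon_k=2^{-k^3}\rho_k$. The series then converges in every $C^m$.

For $s=5/2$, take $\alpha_k=1$ and
\[
L=4^k,\qquad r_l=2^{-l}\rho_k,\qquad\chi_k(t)=\frac1L\sum_{l=1}^L\chi(t/r_l),\qquad\varepsilon_k=r_L .
\]
After translation, the $k$th term of \eqref{eq:X} is $F(t)=L^{-1}\sum_lr_l^2\phi_l(t/r_l)$, where $\phi_l(x)=\chi(x)(x-\varepsilon_kw_{ij}/r_l)^2$. These functions are supported in $[-1,1]$ and uniformly bounded in $C^4$, so $|\hat\phi_l(\omega)|\lesssim(1+|\omega|)^{-4}$. With $G(x)=|x|^3(1+|x|)^{-4}$, it follows that
\[
|\omega|^3|\hat F(\omega)|\lesssim L^{-1}\sum_lG(r_l\omega).
\]
The sum is uniformly bounded, because the $r_l$ form a geometric progression. Each integral $\int G(r_l\omega)\,d\omega/|\omega|$ equals the same finite constant. Hence $\int|\omega|^5|\hat F(\omega)|^2d\omega\lesssim1/L$. Also $\|F\|_{L^2}\lesssim\rho_k^{5/2}$. The $k$th term thus has $H^{5/2}$ norm $O(2^{-k})$, and $\X$ is a tensor over $H^{5/2}$.

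\paragraph{Lower Bound.}
Suppose $\X$ has a nonnegative decomposition with $R<N$ and $\xi_r\in H^s$. If $s\ge3$, replace $s$ by $11/4$, so that $\tau=s-2\in[1/2,1)$. Since $R<N$, there is a pair $(i,j)$ such that no $S_r$ equals $\{(i,j)\}$.

Let $J_k=[c_k-\varepsilon_k/2,c_k+\varepsilon_k/2]$, and consider any $r$ with $(i,j)\in S_r$. For each $(i',j')\in S_r$, the trajectory $\X_{i'j'}$ vanishes at $c_k+\varepsilon_kw_{i'j'}$. So does $\xi_r$, and so does $\xi_r'$, since $\xi_r$ is nonnegative and $C^1$. As $|S_r|\ge2$, the function $\xi_r''$ has mean zero on an interval $J'\subset J_k$ of length at least $\varepsilon_k/N$. By Jensen's inequality,
\[
\int_{J_k}|\xi_r''|^2\le\frac1{|J'|}\int_{J_k}\int_{J'}|\xi_r''(x)-\xi_r''(y)|^2\,dy\,dx\le N\varepsilon_k^{2\tau}[\xi_r]_{J_k}^2 .
\]
On $J_k$ we have $\X_{ij}''=2\alpha_k$. The triangle inequality in $L^2(J_k)$ gives
\[
2\alpha_k\,\varepsilon_k^{5/2-s}\le\sqrt N\sum_r(a_r)_i(b_r)_j\,[\xi_r]_{J_k}.
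\]
The right side tends to zero as $k\to\infty$, by absolute continuity of the integral. The left side tends to infinity if $s>5/2$, and equals $2$ if $s=5/2$. This contradiction proves $\rank_+^{H^s}(\X)=N$. Finally, $R_0<N$ for $N\ge32$, so Proposition~\ref{prop:riesz} rules out the interpolation property. \qed

\section{Proof of Theorem \ref{thm:rad}}

Let $f_i\le g_j$ in $\Hrad$, and define $d_{ij}$ and $h$ as in Lemma~\ref{lem:line}. If some $d_{ij}$ vanishes identically, take $z=f_i$. Otherwise, use the classical formula $z_0=f_1+d_{11}d_{12}/h$, which gives
\[
z_0-f_i=d_{i1}d_{i2}/h,\qquad g_j-z_0=d_{1j}d_{2j}/h .
\]
These four quotients are meromorphic and are bounded on $[0,1]$, so they are analytic near $[0,1]$. They are nonnegative on $[0,1]$, with finitely many zeros there, each of finite order. Let $V$ be a small positive multiple of a high power of $\prod_x(t-x)$, where $x$ runs over these zeros. Then $|V|$ is at most each quotient on $[0,1]$.

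By Hermite interpolation, $e^{t^2}z_0=P_0+V\phi$ with $P_0$ a polynomial and $\phi$ continuous on $[0,1]$. Choose a polynomial $P_1$ with $|P_1-\phi|\le1$ on $[0,1]$. The function $z=e^{-t^2}(P_0+VP_1)$ lies in $\Hrad$ by \eqref{eq:rad}. Since $|z-z_0|\le|V|$, it satisfies \eqref{eq:between}. Proposition~\ref{prop:riesz} gives the equality of ranks. \qed

\section{Proof of Theorem \ref{thm:stag} and Remark \ref{rem:eps}}

\paragraph{Part (a).}
We have $t_{ij}=1/2+W_{ij}/N$. Take $a_r,b_r$ from Lemma~\ref{lem:fold}, and put $\xi_r(t)=N^{-2}e^{-t^2}\zeta_r(N(t-1/2))$. Then $\|\xi_r\|_{H^2}=O(N^2)$ and $\|a_r\|\|b_r\|\le\sqrt N$. The same loadings decompose the tensor of Remark~\ref{rem:eps}, with $y=N(t/\varepsilon-1/2)$. Its norm is at most $2$ by \eqref{eq:rad}.

\paragraph{Part (b).}
We treat the points $\varepsilon t_{ij}$ of Remark~\ref{rem:eps}, which for $\varepsilon=1$ gives the theorem. Consider an admissible model with at most $R$ components and budget $\lambda$ that reproduces the observations. The supports of size less than $k$ cover at most $R(k-1)<N$ pairs. So some pair $(i,j)$ lies only in supports of size at least $k$.

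If $(i',j')\in S_r$, the observation $\X_{i'j'}(\varepsilon t_{i'j'})=0$ forces $\xi_r(\varepsilon t_{i'j'})=0$. Each $\xi_r$ with $(i,j)\in S_r$ therefore has $k$ distinct zeros in $[0,\varepsilon]$. The remainder formula for polynomial interpolation and \eqref{eq:der} give
\[
\sup_{[0,\varepsilon]}|\xi_r|\le\frac{\varepsilon^k}{k!}\sup|\xi_r^{(k)}|\le\frac{(2\varepsilon)^k}{\sqrt{k!}}\,\|\xi_r\|_{\Hrad}.
\]
The visits of subject $i$ span a length of at least $\varepsilon/2$, so one of them is at distance at least $\varepsilon/4$ from $\varepsilon t_{ij}$. At that visit $\X_{ij}\ge\varepsilon^2/(16e)\ge\varepsilon^2/44$. Hence $\varepsilon^2/44\le R\lambda(2\varepsilon)^k/\sqrt{k!}$, which is the claimed bound. For $R=R_0$ we have $k\log k\asymp N$, and Stirling's formula gives $\Lambda_{R_0}\ge e^{cN}$ for large $N$.

\paragraph{Part (c).}
Let the model have $R$ components. We may assume $R\le1/\delta$, $\|a_r\|=\|b_r\|=1$ and $\|\xi_r\|_{\Hrad}\le\lambda$. Put $\Gamma=\log(\lambda/\delta)$. By \eqref{eq:rad}, the Taylor coefficients of $e^{t^2}\xi_r$ satisfy $|c_k|\le\lambda\sqrt{2^k/k!}=O(\lambda2^{-k})$. Truncating at a degree $q=O(\Gamma)$ and adding $2\delta^2$ gives a polynomial $P_r$ with
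\[
e^{t^2}\xi_r(t)+\delta^2\le P_r(t)\le e^{t^2}\xi_r(t)+3\delta^2\qquad(0\le t\le1).
\]
Thus $\delta^2\le P_r\le6\lambda$ on $T$, and
\[
\Big|\sum_r(a_r)_i(b_r)_jP_r(t)-(t-t_{ij})^2\Big|\le e\delta+3R\delta^2\le6\delta\qquad(t\in T_i).
\]

Let $\rho$ be the least multiple of $1/p$ with $\rho\ge5\sqrt\delta$. Then $\rho\le6\sqrt\delta\le1/2$. For $j\le p/2$, both $t_{ij}$ and $t_{ij}+\rho$ lie in $T_i$, so
\[
\sum_r(a_r)_i(b_r)_j\big(P_r(t_{ij}+\rho)-2P_r(t_{ij})\big)\ge\rho^2-18\delta>0 .
\]
At least $N/2$ points of $T$ therefore lie in the union of the sets $G_r=\{t:P_r(t+\rho)>2P_r(t)\}$. Each $G_r$ is a union of at most $q+1$ intervals.

The set $T$ is a progression with step $1/N$, and $\rho$ is a multiple of this step. If one interval of $G_r$ contains two points $t$ and $t+l\rho$ of $T$, then
\[
6\lambda\ge P_r(t+l\rho)\ge2^lP_r(t)\ge2^l\delta^2,
\]
so $l=O(\Gamma)$. Each interval thus contains $O(N\rho\Gamma)$ points of $T$. It follows that $N/2\le R(q+1)\cdot O(N\rho\Gamma)$, which gives $R\ge c\,\delta^{-1/2}/\Gamma^2$. \qed

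\end{document}
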